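# Policy iteration for multichain mean payoff games in which one player has arbitrary action sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider zero-sum stochastic games with finitely many states, perfect information and mean payoff. The minimizer has finitely many actions. The maximizer has arbitrary action sets, with rewards bounded above. Without any irreducibility or polyhedrality assumption, we give a policy iteration algorithm that never repeats a strategy and stops at an exactly optimal one, provided one-player problems are solved exactly. Invariant half-lines, which need not exist here, are replaced by super-harmonic vectors arranged in layers. A randomized variant solves a subexponential expected number of one-player problems.

**Itération sur les politiques pour les jeux à gain moyen dont un joueur a des ensembles d'actions arbitraires**

**Résumé.** Nous étendons l'itération sur les politiques aux jeux à gain moyen, en information parfaite et à espace d'états fini, où seul le minimiseur a un nombre fini d'actions. Les gains sont majorés, et les problèmes à un joueur sont supposés résolus exactement.

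## Version abrégée en français

Chaque coordonnée de l'opérateur $f$ est le minimum d'un nombre fini de fonctions convexes, croissantes et additivement homogènes, non nécessairement polyédrales. À chaque stratégie, nous associons son gain moyen, une partition ordonnée des états et un potentiel sur chaque bloc (théorème 1). Ces données fournissent un test local d'amélioration. L'algorithme obtenu s'arrête sur une stratégie optimale, sans répétition (théorème 2). Une variante aléatoire résout, en espérance, un nombre sous-exponentiel de problèmes à un joueur (théorème 3).

## 1. Introduction

Call a function $\varphi:\mathbb R^n\to\mathbb R$ *admissible* if it is convex, order-preserving, and satisfies $\varphi(x+c)=\varphi(x)+c$ for every constant $c$. We study the maps $f$ with coordinates

$$f_i(x)=\min_{a\in A_i}f_i^a(x),\qquad i\in[n]=\{1,\dots,n\},\tag{1}$$

where each $A_i$ is finite and nonempty and each $f_i^a$ is admissible. A *strategy* $\sigma\in\prod_iA_i$ defines the map $f^\sigma=(f_i^{\sigma(i)})_i$. Write $\chi(f)=\lim_k f^k(0)/k$, and call $\sigma$ *optimal* if $\chi(f^\sigma)=\chi(f)$.

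A half-line $w(t)=v+t\eta$ is *invariant*, *super-invariant* or *sub-invariant* if, for all large $t$, the vector $f(w(t))$ is respectively equal to, at most, or at least $w(t+1)$. The slope $\eta$ of a super-invariant half-line bounds $\limsup f^k(0)/k$ from above. That of a sub-invariant one bounds $\liminf f^k(0)/k$ from below.

When the $f_i^a$ are polyhedral, invariant half-lines exist by Kohlberg's theorem [17]. Cochet-Terrasson and Gaubert [8, Theorem 2] used them to obtain a policy iteration algorithm that never repeats a strategy; a full proof is in [1]. This note removes the polyhedrality assumption. For **every** map of the form (1), and every rule for choosing among the improving actions, our algorithm visits distinct strategies and stops at an optimal one (Theorem 2). A randomized variant needs only a subexponential expected number of one-player problems (Theorem 3).

In the underlying game, the minimizer chooses $a$ in state $i$. The maximizer answers with an action $b$ from an arbitrary set, so that $f_i^a(x)=\sup_b(r_i^{ab}+P_i^{ab}x)$. This covers average-cost robust Markov decision processes with an arbitrary uncertainty set for each state-action pair. Functions of the form $\log\sum_jM_{ij}e^{x_j}$ give entropy games and risk-sensitive problems, with no irreducibility condition.

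Policy iteration goes back to Howard [15], to Denardo and Fox [10] for multichain problems, and to Hoffman and Karp [13] for irreducible games. Beyond the polyhedral case, Rothblum [22] treated one-player multiplicative problems, and [3] gives policy iteration for irreducible entropy games. For robust average-cost problems, there are algorithms for unichain models [24] and for polytopic uncertainty sets [6]. Optimal stationary strategies are known to exist for compact uncertainty sets, although Blackwell optimal ones may not [11]. The recent quasi-polynomial algorithms [20, 23] concern finite games or approximate fixed points. We know of no earlier exact policy iteration algorithm for the whole class (1).

Two difficulties arise. First, $f^\sigma$ may have no invariant half-line, so the evaluation step of [8] is undefined. Second, the maximizer may exploit actions that lose mean payoff, when the loss is negligible compared with the probability of a useful transition. Example 1 shows both. We detect such transitions by a one-variable test, and split the states into ordered layers, each of which carries a finite potential.

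Several ingredients have precedents. The description of the one-player value follows the linear programming approach [14]. Treating each level set of the value separately is an idea used in [7]. Our test is akin to limit-sure reachability [9] and to the perturbations by indicator vectors in [4]. Section 3 uses the random facet method [16, 19], applied to games in [18, 12, 7], and the retreat option of [5].

Our bounds count one-player problems solved exactly, not bit operations. For finite games we claim no gain in running time, and our algorithm differs from that of [8].

## 2. Layered super-harmonic vectors and policy iteration algorithm

Let $\varphi$ be admissible and let $r=-\varphi^*$, where $\varphi^*$ is the Fenchel conjugate. The domain of $\varphi^*$ consists of probability vectors [2], which we call the *moves* of $\varphi$. Taking suprema over moves,

$$\varphi(x)=\sup_p\,(r(p)+px),\qquad \hat\varphi(x):=\lim_{t\to\infty}\varphi(tx)/t=\sup_p\,px .$$

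For $V\subset[n]$, a *$V$-move* is a move with $p(V)=1$. Restricting the two suprema to $V$-moves defines functions $\varphi^V$ and $\hat\varphi^V$ on $\mathbb R^V$, with $\sup\emptyset=-\infty$.

A self-map $g$ of $\mathbb R^n$ is admissible if its coordinates are. A *class* of $g$ is a nonempty set $C$ together with a $C$-move $P_i$ of $g_i$ for each $i\in C$, such that the matrix $P$ is irreducible. If $\mu$ is its invariant probability, the *mean* of the class is $\rho=\sum_i\mu_ir_i(P_i)$. We use two elementary facts about a class.

- **(M1)** If $P_iu\le u_i$ on $C$, then $u$ is constant on $C$.
- **(M2)** If $r_i(P_i)+P_iy\le\lambda+y_i$ on $C$, then $\rho\le\lambda$, and $\rho<\lambda$ if one inequality is strict.

**Lemma 1.** *Let $g$ be admissible, $S\subset[n]$ and $c\in\mathbb R^n$. If $\rho<\mu c$ for every class contained in $S$, then some $v\in\mathbb R^n$ satisfies $g_i(v)<c_i+v_i$ for all $i\in S$.*

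*Proof.* Suppose not. The theorem of the alternative for finite convex functions [21, Theorem 21.1] gives a probability $\mu$ on $S$ with $\sum_i\mu_i(g_i(v)-v_i-c_i)\ge0$ for all $v$. That is, $(\sum_i\mu_ig_i)^*(\mu)\le-\mu c$.

The conjugate of a sum of finite convex functions is the infimal convolution of their conjugates, and the infimum is attained [21, Theorem 16.4]. So there are moves $P_i$ with $\sum_i\mu_iP_i=\mu$ and $\sum_i\mu_ir_i(P_i)\ge\mu c$. The support of $\mu$ splits into classes, one of which contradicts the hypothesis. ∎

Call $\eta\in\mathbb R^n$ *excessive* for $g$ if $\hat g(\eta)\le\eta$ and, on every class, $\eta$ is at least the mean of that class. Large constants are excessive.

Excessive vectors are uniformly bounded below. Indeed, fix one move in each state. The set where $\eta$ is minimal is closed under these moves, so it contains one of the finitely many classes they form.

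The infimum $\eta(g)$ of all excessive vectors is therefore finite, and it is excessive. Since $\hat g$ maps excessive vectors to excessive vectors, $\hat g(\eta(g))=\eta(g)$.

Given a vector $\eta$, we say that $\varphi$ *escapes from $i$ to $W\subset[n]$* if

$$\hat\varphi(\eta+\delta\mathbf 1_W)>\eta_i\quad\text{for every }\delta>0.\tag{2}$$

For a coordinate $g_i$ or an action function $f_i^a$, the state $i$ is understood. The definition immediately gives the following.

- **(E)** Suppose $\varphi$ does not escape from $i$ to $W$. Then it escapes to no subset of $W$, and $\hat\varphi(\eta)\le\eta_i$. Moreover, $p(W)=0$ for every move $p$ carried by the level set $\{\eta=\eta_i\}$.

**Lemma 2.** *Let $h$ be admissible with $\hat h(\eta)\le\eta$. Let $\emptyset\ne J\subset\{\eta=\lambda\}$ and $W=\{\eta\ge\lambda\}\setminus J$. Assume that:*

- *no $h_i$ with $i\in J$ escapes to $W$;*
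- *every class contained in $J$ has mean less than $\lambda$;*
- *on every class disjoint from $J$, $\eta$ is at least the mean.*

*Then $\eta-\delta\mathbf 1_J$ is excessive for $h$ for small $\delta>0$.*

*Proof.* Take $\delta_0>0$ with $\hat h_i(\eta+\delta_0\mathbf 1_W)\le\lambda$ for $i\in J$. Choose $\alpha\in(0,1)$ close to $1$, and then $\delta$ small. Checking separately on $J$, on $W$ and on $\{\eta<\lambda\}$, we get

$$\eta-\delta\mathbf 1_J\le\lambda-\delta+\alpha(\eta+\delta_0\mathbf 1_W-\lambda).$$

Hence $\hat h_i(\eta-\delta\mathbf 1_J)\le\lambda-\delta$ for $i\in J$. For $i\notin J$, monotonicity gives the bound $\eta_i$.

A class meeting $J$ lies in $\{\eta=\lambda\}$ by (M1), and hence in $J$ by (E). For small $\delta$, Lemma 1 gives $v$ with $h_i(v)\le\lambda-\delta+v_i$ on $J$. By (M2), all these classes have mean at most $\lambda-\delta$. ∎

We now define the object that replaces an invariant half-line. A *valuation* consists of two vectors $\eta,y\in\mathbb R^n$ and an ordered partition of $[n]$ into *layers*, with $\eta$ constant on each layer. Let $i$ lie in the layer $V$, and let $W$ be the union of the earlier layers. An admissible function $\varphi$ *improves at $i$* if

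$$\varphi\text{ does not escape from }i\text{ to }W,\qquad\text{and}\qquad\varphi^V(y)<\eta_i+y_i.\tag{3}$$

This includes the usual improvement of the mean payoff: if $\hat\varphi(\eta)<\eta_i$, then $\varphi$ does not escape and has no $V$-move.

**Lemma 3.** *Fix a valuation. Suppose each coordinate $F_i$ of a map $F$ is a minimum of finitely many admissible functions, none of which improves at $i$. Then, for every $\varepsilon>0$, $F$ has a sub-invariant half-line whose slope lies between $\eta-\varepsilon$ and $\eta$.*

*Proof.* Let $V_1,\dots,V_q$ be the layers and $W_l=V_1\cup\dots\cup V_{l-1}$. Choose $\delta_1,\dots,\delta_q>0$ successively, so small that $\sum_l\delta_l\le\varepsilon$ and

$$\hat\varphi(\eta+\delta_l\mathbf 1_{W_l})>\eta_i+\sum_{k>l}\delta_k$$

whenever $i\in V_l$ and $\varphi$ is a function of $F_i$ that escapes to $W_l$. This is possible because there are finitely many such functions. Put

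$$\eta'=\eta+\sum_l\delta_l\mathbf 1_{W_l}-\sum_l\delta_l .$$

Then $\eta-\varepsilon\le\eta'\le\eta$, and $\eta'$ is constant on each layer.

Let $i\in V_l$ and let $\varphi$ be a function of $F_i$. If $\varphi$ escapes to $W_l$, then $\hat\varphi(\eta')>\eta_i'$. So some move has $p\eta'>\eta'_i$, and $\varphi(y+t\eta')\ge y_i+(t+1)\eta'_i$ for large $t$. If $\varphi$ does not escape, then

$$\varphi(y+t\eta')\ge\varphi^{V_l}(y)+t\eta'_i\ge y_i+\eta_i+t\eta'_i\ge y_i+(t+1)\eta_i'.\qquad∎$$

**The valuation of an admissible map $g$.** Put $\eta=\eta(g)$. A state $i$ is *critical* if it belongs to a class of mean $\eta_i$.

For $s\in V\subset[n]$, let $u^{V,s}$ be the least $u\in[0,1]^V$ such that

$$u_s=1,\qquad\hat g_i^V(u)\le u_i\quad(i\in V).\tag{4}$$

It exists because $u\equiv1$ is a solution and infima of solutions are solutions. It is the reduced function of the constant $1$ on $\{s\}$.

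Start from the level sets of $\eta$, listed by decreasing value. We call these sets, and the sets obtained from them below, *cells*. For a cell $V$, let $W(V)$ be the union of the cells that precede it in the current partition, and put

$$K(V)=\{s\in V:\ s\text{ is critical, or }g_s\text{ escapes to }W(V)\}.$$

The *pivot* of $V$ is the $s\in K(V)$ that minimizes the pair $(\sum_ju^{V,s}_j,\,s)$ lexicographically. Let $u=u^{V,s}$.

- If $u\not\equiv1$, *split* $V$: replace it by the level sets of $u$, listed by decreasing value, and treat these in the same way.
- If $u\equiv1$, declare $V$ a layer. With $\lambda$ the value of $\eta$ on $V$, define $y$ on $V$ as the least real vector such that
$$y_s=0,\qquad g_i^V(y)\le\lambda+y_i\quad(i\in V).\tag{5}$$

A split produces at least two cells, so fewer than $2n$ cells occur in all.

Attach to each cell the quadruple $(|K(V)|,\ \sum_{j\in V}u_j,\ s,\ \sum_{j\in V}y_j)$, with last entry $0$ for a split cell. The *key* $\kappa(g)$ is the sequence consisting of $\sum_i\eta_i$ followed by these quadruples, the cells being taken in depth-first order. Keys are compared lexicographically.

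**Theorem 1.** *Let $g$ be admissible.*

*(i) The valuation of $g$ is well defined, and no $g_i$ improves at $i$.*

*(ii) Let $h$ be admissible and $\emptyset\neq Q\subset[n]$. Suppose that $h_i$ improves at $i$ for $i\in Q$, relative to the valuation of $g$, and that $h_i=g_i$ for $i\notin Q$. Then $\eta(h)\le\eta(g)$ and $\kappa(h)<\kappa(g)$.*

*Proof of (i).* *Pivots exist.* We prove the following for every cell $V$, by induction along the splits.

(∗) Every nonempty $J\subset V$ contains a state $i$ that is critical, or such that $g_i$ escapes to $(W(V)\cup V)\setminus J$.

Taking $J=V$ then gives $K(V)\ne\emptyset$. For a level set of $\eta$, a failure of (∗) would contradict the minimality of $\eta$, by Lemma 2.

Now let $V$ be split by $u$, with pivot $s$, and let $J\subset V'=\{u=c\}$. Note that $W(V')\cup V'=W(V)\cup\{u\ge c\}$.

- If $c=0$, the claim is (∗) for $V$.
- If $s\in J$, take $i=s$.
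- Otherwise, suppose the claim fails. By (E), every $V$-move from a state of $J$ is carried by $J\cup\{u<c\}$. Then $u-\delta\mathbf 1_J$ is a nonnegative solution of (4) for small $\delta>0$. This contradicts the minimality of $u$.

*Solutions of (5) are bounded below.* Let $V$ be a layer with pivot $s$. Draw an arc $i\to j$ in $V$ when some $V$-move of $g_i$ has $p_j>0$. By the choice of the pivot, $u^{V,s'}\equiv1$ for all $s'\in K(V)$. The indicator of the states having a path to $s'$ solves (4) for $s'$. So every state of $V$ has a path to every state of $K(V)$.

For each $i\ne s$, fix a $V$-move giving positive mass to a state closer to $s$. The resulting chain hits $s$ in finite expected time. Suppose that $0\le\varepsilon\le1$ and

$$v_s=0,\qquad g_i^V(v)\le\lambda+\varepsilon+v_i\quad(i\in V).\tag{6}$$

Then $v_i$ is at least the expected sum of $r-\lambda-1$ along this chain, from $i$ until it hits $s$. This lower bound depends on neither $v$ nor $\varepsilon$.

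*System (5) has a solution.* For $\varepsilon>0$, Lemma 1 with $S=V$ and $c=\lambda+\varepsilon$ gives a solution $v^\varepsilon$ of (6). Let $M$ be the set of states reachable from $s$, including $s$. It contains $K(V)$ and is closed under $V$-moves.

Consider an arc $i\to j$, given by a move $p$. The inequality $r_i(p)+pv^\varepsilon\le\lambda+1+v_i^\varepsilon$ and the uniform lower bound show that $v^\varepsilon_j$ is bounded above if $v^\varepsilon_i$ is. Thus $v^\varepsilon$ is bounded on $M$. A limit point $z\in\mathbb R^M$ as $\varepsilon\to0$ satisfies (5) at the states of $M$.

The set $V\setminus M$ has no critical state. So Lemma 1 gives $v$ with $g_i(v)\le\lambda+v_i$ on $V\setminus M$. Adding a constant, we may assume $v\ge z$ on $M$. The vector equal to $z$ on $M$ and to $v$ on $V\setminus M$ solves (5). The infimum $y$ of all solutions is therefore finite, and is a solution.

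*No $g_i$ improves.* Equality holds in (5) at each $i\ne s$, since otherwise $y_i$ could be lowered. If $s$ is not critical, then $g_s$ escapes to $W(V)$. If $s$ is critical, take a class of mean $\lambda$ containing it. This class lies in $V$, by (M1) applied to $\eta$ and to the successive splitting vectors. Then (M2) forces equality at $s$.

*Proof of (ii).* By (E), $\hat h(\eta)\le\eta$. We claim that, for each cell $V$ of $g$ split by a vector $u$,

$$\hat h_i^V(u)\le u_i\qquad(i\in V).\tag{7}$$

This is clear for $i\notin Q$. For $i\in Q$, the states $j\in V$ with $u_j>u_i$ lie in layers earlier than that of $i$. By (E), the $V$-moves of $h_i$ give them no mass, which proves (7).

By (M1) and (7), every class of $h$ lies in a single layer of $g$. If it avoids $Q$, it is a class of $g$. If it meets $Q$, then (3), (5) and (M2) show that its mean is strictly less than the value of $\eta$ on it. So $\eta$ is excessive for $h$, and $\eta(h)\le\eta$.

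If $\eta(h)\ne\eta$, the first entry of the key decreases. Assume now that $\eta(h)=\eta$. Then every critical state of $h$ is critical for $g$ and lies outside $Q$.

Run the two constructions side by side in depth-first order. Suppose they have produced the same quadruples and the same splits so far. They then reach the same cell $V$, with the same set $W(V)$. For $i\in Q\cap V$, the function $h_i$ does not escape to $W(V)$, by (E). Hence

$$K_h(V)\subset K_g(V)\setminus Q .$$

If $K_h(V)\ne K_g(V)$, the key decreases at this cell.

Otherwise the pivot $s$ of $g$ belongs to $K_h(V)$, and so $s\notin Q$. We have $u_h^{V,s}\le u_g^{V,s}$, by (7) if $g$ splits $V$, and trivially if $V$ is a layer. So either the second or third entry of the quadruple makes the key decrease, or $h$ has the same pivot and the same vector $u$.

In the latter case, if $V$ is split, the two constructions still agree. If $V$ is a layer, then $y$ solves (5) for $h$, so $y^h\le y$ on $V$. Moreover, each $i\in Q\cap V$ differs from $s$, and therefore

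$$\lambda+y_i^h=h_i^V(y^h)\le h_i^V(y)<\lambda+y_i .$$

Thus the first difference between the keys is a decrease. It occurs no later than the first layer that meets $Q$. ∎

**Corollary 1.** *If $g$ is admissible, then $\chi(g)=\eta(g)$. For every $\varepsilon>0$, $g$ has a super-invariant half-line of slope $\eta(g)+\varepsilon$.*

*Proof.* Put $c=\eta(g)+\varepsilon$. Lemma 1 gives $v$ with $g(v)\le v+c$. For $t\ge0$,

$$g(v+tc)\le g(v)+t\hat g(c)\le v+(t+1)c .$$

Theorem 1(i) and Lemma 3 give sub-invariant half-lines with slopes tending to $\eta(g)$. ∎

**Algorithm 1** (Layered policy iteration). *Input:* a map $f$ of the form (1). *Output:* $\chi(f)$ and an optimal strategy.

1. Take any strategy $\sigma_1$, and put $k=1$.
2. Compute the valuation of $f^{\sigma_k}$.
3. Find the pairs $(i,a)$ such that $f_i^a$ improves at $i$, in the sense of (3). If there is none, return $\eta$ and $\sigma_k$.
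4. Obtain $\sigma_{k+1}$ from $\sigma_k$ by switching to an improving action in any nonempty set of states that have one. Increase $k$ and return to step 2.

**Theorem 2.** *Let $f$ be any map of the form (1). Whatever choices are made in step 4, the strategies $\sigma_1,\sigma_2,\dots$ are pairwise distinct and the vectors $\chi(f^{\sigma_k})$ are nonincreasing. In particular, Algorithm 1 stops.*

*The limit $\chi(f)$ exists, and the final strategy $\sigma$ satisfies*

$$\chi(f)=\chi(f^\sigma)\le\chi(f^\tau)\quad\text{for every strategy }\tau .$$

*For every $\varepsilon>0$, $f$ has a super-invariant and a sub-invariant half-line with slopes within $\varepsilon$ of $\chi(f)$.*

*Proof.* By Theorem 1(ii) and Corollary 1, the mean payoffs do not increase and the keys strictly decrease. A key depends only on the strategy, so no strategy recurs.

When the algorithm stops, Lemma 3 applies to $F=f$. It gives sub-invariant half-lines with slopes tending to $\eta=\chi(f^\sigma)$. Since $f\le f^\sigma$, the half-lines of Corollary 1 are super-invariant for $f$. Hence $\chi(f)=\eta$. Finally, $f\le f^\tau$ gives $\chi(f)\le\chi(f^\tau)$. ∎

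Let us describe the work done in one iteration, with $g=f^{\sigma_k}$. By (M1), (M2) and the proof of Corollary 1,

$$\eta_i(g)=\inf\{c_i:\ \hat g(c)\le c,\ g(v)\le v+c,\ \ c,v\in\mathbb R^n\}.$$

A state $i$ is critical exactly when there are moves $P_j$ and a probability $\mu$ with $\mu_i>0$, $\mu P=\mu$ and $\sum_j\mu_j(r_j(P_j)-\eta_j)\ge0$. This condition is convex in the variables $\mu_jP_j$. Problems (4) and (5) are also convex programs.

So step 2 solves $O(n^2)$ convex programs, all involving the maximizer alone. Step 3 needs, for each action, one value $\varphi^V(y)$ and the one-variable test (2). When the $f_i^a$ are semialgebraic over $\mathbb Q$, all these steps can be done exactly by quantifier elimination.

**Example 1.** Let $f_1(x)=1+x_1$ and $f_3(x)=x_3$, and give state 2 two actions:

$$f_2^a(x)=\max_{0\le p\le1/2}\big(px_1+p^2x_3+(1-p-p^2)x_2\big),$$

$$f_2^b(x)=\max_{0\le p\le1/2}\big(\tfrac12+px_1+px_3+(1-2p)x_2\big).$$

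Start with action $a$, for which $\eta=(1,1,0)$. For every $v$, the quantity $f_2^a(v+t\eta)-v_2-t$ tends to $0$, whereas invariance would require it to equal $1$. So this strategy has no invariant half-line.

Both actions satisfy $\hat\varphi(\eta)=1$, attained only at $p=0$. At that point $b$ costs more than $a$, so a comparison of these moves alone would reject $b$.

Our construction splits the cell $\{1,2\}$ by $u=(1,0)$. The layers are $\{1\},\{2\},\{3\}$, and $y=0$. Action $a$ escapes to $\{1\}$, because $\max_p(\delta p-p^2)>0$. Action $b$ does not, because $\max_p(\delta p-p)=0$ for $\delta\le1$. Since $(f_2^b)^{\{2\}}(y)=\frac12<1$, action $b$ improves.

After the switch, $\eta=(1,\frac12,0)$ and $\hat f_2^a(\eta)>\frac12$. The algorithm stops with $\chi(f)=(1,\frac12,0)$.

## 3. A subexponential randomized variant

Let $m=\sum_i|A_i|$.

**Theorem 3.** *For every map of the form (1), a randomized algorithm finds $\chi(f)$ and an optimal strategy by solving exactly an expected number*

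$$O\Big(n\,m^2\exp\big(4\sqrt{n(1+\ln m)}\big)\Big)$$

*of one-player problems. Each is a mean payoff problem or a stochastic shortest path problem, and is accompanied by $O(nm)$ tests (2) or evaluations of functions $(f_i^a)^V$.*

We need the random facet bound [16, 19] for an oracle that may change many actions at once, so we include its proof.

**Lemma 4.** *Let $\Psi$ map a product of at most $n$ finite sets $F_i$, with $\sum_i(|F_i|-1)\le m$, to a totally ordered set. Let $\sigma_0$ be a starting point. Suppose that an oracle, given a subproduct $F$ and $\sigma\in F$ with $\Psi(\sigma)\le\Psi(\sigma_0)$, either finds $\tau\in F$ with $\Psi(\tau)<\Psi(\sigma)$ or correctly reports that there is none. Then $\Psi$ can be minimized with at most*

$$L=m\exp\big(2\sqrt{n(1+\ln m)}\big)$$

*oracle calls in expectation.*

*Proof.* To solve $(F,\sigma)$, let $N$ be the number of pairs $(i,a)$ of $F$ with $a\ne\sigma(i)$. If $N=0$, return $\sigma$. Otherwise delete one such pair, chosen uniformly, and solve recursively, obtaining $\sigma'$. Call the oracle on $(F,\sigma')$. If it finds nothing, return $\sigma'$. If it returns $\tau$, then every point better than $\sigma'$ uses $(i,a)$; fix this action and solve recursively from $\tau$.

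Call $i$ *free* if the points of $F$ at least as good as $\sigma$ do not all agree at $i$. Suppose there are at most $k$ free indices. A second recursive call occurs only if the deleted pair is used by all minimizers. Such pairs have distinct free indices. Order them by decreasing value of the minimum of $\Psi$ after their deletion. If the $j$-th is chosen, every point at least as good as $\tau$ uses the first $j$ pairs, so at most $k-j$ indices remain free.

Both recursive calls have at most $N-1$ pairs. For $\theta>0$, put

$$b(N,k)=Ne^{\theta k}\prod_{l=1}^N\Big(1+\frac1{\theta l}\Big).$$

Since $\sum_{j\ge1}e^{-\theta j}\le1/\theta$,

$$1+b(N-1,k)+\frac1N\sum_{j=1}^kb(N-1,k-j)\le b(N,k).$$

By induction, $b(N,k)$ bounds the expected number of calls. Taking $\theta=\sqrt{(1+\ln m)/n}$ gives $b(N,k)\le L$. ∎

*Proof of Theorem 3.* By Theorem 2, it suffices to minimize $\Psi(\sigma)=\sum_i\chi_i(f^\sigma)$. We construct the oracle of Lemma 4.

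Given $(F,\sigma)$, compute $\eta=\chi(f^\sigma)$. We build layers one at a time, starting from $W=\emptyset$, where $W$ denotes the union of the layers built so far. Let $\lambda$ be the largest value of $\eta$ outside $W$, and put $J=\{\eta=\lambda\}\setminus W$. Each new layer will be a subset of $J$, so that $W=\{\eta\ge\lambda\}\setminus J$ throughout.

If some $i\in J$ has only actions in $F$ that escape to $W$, make $\{i\}$ the next layer, with $y_i=0$. Otherwise we solve the following auxiliary problem.

*The auxiliary problem.* The *options* at $i\in J$ are its actions in $F$ that do not escape to $W$, and an extra option, "stop". For $x\in[-\infty,\infty)^J$, let $B$ be the set where $x$ is finite, and put

$$T_i^a(x)=(f_i^a)^B(x)-\lambda,\qquad T_i^{\rm stop}(x)=0 .$$

These functions are order-preserving, and $T(x+c)\le T(x)+c$ for $c\ge0$.

For a choice $\tau$ of options, a *subsolution* is a vector $x$ with $x_i\le T_i^{\tau(i)}(x)$ on $J$. If the subsolutions are bounded above, their supremum $x^\tau$ is the greatest fixed point of $T^\tau$. Computing it is a stochastic shortest path problem for the maximizer, with the stopping states as targets. Order the choices lexicographically by $x^\tau$, placing the unbounded ones last. Start with "stop" everywhere, for which $x^\tau=0$.

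Let $x=x^\tau$. If $T_i^a(x)\ge x_i$ for all available options, then $x$ is a subsolution for every available choice, so $\tau$ is minimal.

Otherwise switch one state $i$ to an option with $T_i^a(x)<x_i$. Let $x'$ be any subsolution for the new choice, and put $c=\max(0,x_i'-x_i)$. The vector $\max(x,x'-c)$ is a subsolution for $\tau$, so $x'\le x+c$. Therefore

$$x_i'\le T_i^a(x)+c<x_i+c .$$

This forces $c=0$. Hence $x'\le x$ and $x_i'\le T_i^a(x)<x_i$, so the switch is a strict improvement.

Lemma 4 thus finds a minimal $\tau$ with at most $L$ calls in expectation. For $x=x^\tau$, we then have $T_i^a(x)\ge x_i$ for every option.

*Using its solution.* If the set $B$ where $x$ is finite is nonempty, make $B$ the next layer, with $y=x$ on $B$. No action of $F$ improves at a state of $B$.

If $B$ is empty, then $\tau$ stops nowhere. Extend $\tau$ by $\sigma$ outside $J$. No class of $f^\tau$ contained in $J$ has mean $\rho\ge\lambda$. Indeed, a solution of $r+Pz=\rho+z$ on that class, extended by $-\infty$, would be a subsolution. Lemma 2 now gives $\chi(f^\tau)\le\eta-\delta\mathbf 1_J$ for some $\delta>0$, and the oracle returns $\tau$.

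If the layers exhaust $[n]$, we have a valuation at which no action of $F$ improves. Lemma 3 gives $\chi(f^\tau)\ge\eta$ for all $\tau\in F$, and the oracle reports that $\sigma$ is minimal.

Each oracle call solves one mean payoff problem and at most $n$ auxiliary problems. Whatever the past, it therefore solves $O(nL)$ one-player problems in expectation. By Lemma 4, the expected total is $O(nL^2)$. ∎
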